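# The Complexity of Minimax Estimation from Randomly Collected Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a mean when the data are bounded but otherwise arbitrary, and the sample is drawn by a known random process. Chen, Valiant and Valiant gave a polynomial-time estimator whose worst-case squared error is within a factor $\pi/2$ of that of the best linear estimator. We prove that this factor is optimal. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time estimator, linear or not, achieves a smaller constant. Competing with the best unrestricted estimator is harder still. There is a constant $c>1$ for which approximating the minimax risk within a factor $c$ is $\mathsf{PSPACE}$-complete, and an efficient estimator with this ratio exists if and only if $\mathsf P=\mathsf{PSPACE}$.

## 1 Introduction

An analyst often knows how a sample was collected while knowing little about the values in it. In a survey that recruits through a social network, for example, the recruitment process can be modeled, but the answers may depend on the network in any way. A forecaster may likewise control when to predict and how far ahead, without trusting any model of the time series.

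Chen, Valiant and Valiant [CVV20] formalized such problems as follows. A sample set and a target set are drawn from a known distribution, called the *design*. An estimator sees the values in the sample and predicts the mean of the target. Its *risk* is its expected squared error on worst-case bounded data. Their main theorem is a polynomial-time algorithm whose risk is at most $\pi/2$ times that of the best linear estimator.

They also observed that *evaluating a given estimator* to within a better factor is NP-hard. This leaves the estimation problem itself unresolved. An algorithm chooses its own estimator, it never has to evaluate a bad one, and it may use the data nonlinearly. Can an efficient algorithm exploit this freedom to beat $\pi/2$, or even approach the minimax risk?

We answer both questions in the negative, under standard worst-case assumptions.

**Main Results.** A polynomial-time algorithm that comes within a constant $\alpha<\pi/2$ of the best linear estimator implies $\mathsf P=\mathsf{NP}$ (Theorem 1). The algorithm may be nonlinear, and the sample and target sets have constant size. The algorithm of [CVV20] therefore has the best possible ratio. It is also NP-hard to approximate either the optimal linear risk or the minimax risk within such a factor (Corollary 3).

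We then determine the complexity of the unrestricted problem. An estimator within a factor $1+\varepsilon$ of minimax can be evaluated in polynomial space (Theorem 5). Approximating the minimax risk within some constant factor $c>1$ is $\mathsf{PSPACE}$-hard (Theorem 6). As a consequence, near-minimax estimators need circuits of superpolynomial size unless $\mathsf{PSPACE}=\Sigma_2^p$, however long one preprocesses the design (Corollary 7).

Both reductions use random target sets, as the model allows. They do not cover the special case in which the target is always the whole population. We do not determine the largest possible $c$.

**Technical overview.** For the first result, we build a design from $N$ formulas, where $N$ is a large constant. The target is biased relative to the sample in $N$ independent ways, one per formula. The unsatisfiable formulas together contribute normalized error at most about $2/\pi$, while a satisfiable one can contribute error $1$.

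If only one formula is satisfiable, a linear estimator that knows which one removes its bias by importance weighting. The sample is too small for any estimator to correct all $N$ biases. Running an algorithm on every possible sample thus exposes a formula whose bias it ignores. For a good algorithm, that formula cannot be the only satisfiable one, and this suffices to prune the search tree for SAT.

For the second result, we view the minimax risk as the largest Bayes risk of a prior. No-regret learning against Bayes estimators gives the polynomial-space algorithm. For hardness, we make the prior choose accepting transcripts of an interactive proof, and reward it for keeping the verifier's coins unpredictable.

**Related work.** Brown-Cohen [Bro21] gave faster algorithms for the model of [CVV20], and a sufficient condition for the minimax risk to be bounded below by a constant. Recent work gives sharp minimax results for unbiased survey estimation [AL26] and for randomized experiments [SDT26]. Gupta et al. [GSP+20] compute minimax estimators by online learning, given optimization oracles. Our polynomial-space algorithm uses the reduction from robust to Bayesian optimization in [CLSS17], which builds on [FS99]. We know of no earlier hardness result, at any factor, for finding an estimator in the model of [CVV20].

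The constant $\pi/2$ comes from maximizing a positive semidefinite form over the cube [Nes98]. Its optimality for that problem was proved under the Unique Games Conjecture by Khot and Naor [KN09], and under $\mathsf P\ne\mathsf{NP}$ by Briët, Regev and Saket [BRS17]. We use their comparison of a single sign with a nearly Gaussian sum. We also follow [GRSW16, BRS17] in enforcing consistency through a linear operator. Our operator must be realized by averages over sets, so we construct and analyze it directly from the PCP theorem.

Our pruning argument is the one used for membership comparable sets [Ogi95, BKS95]. Blanc et al. [BKST25] derive computational-statistical tradeoffs in PAC learning from NP-hardness, and also enumerate the labels of a small sample. Cutting an interactive proof at a random round is an idea from two-prover proof systems [CCL94, IKM09].

## 2 Optimality of the Factor $\pi/2$

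There is a population $[n]$ of items with values $x\in[-1,1]^n$. A *design* $P$ is a list of $m$ pairs $(A,B)$ of subsets of $[n]$, with $B\neq\emptyset$, from which one pair is drawn uniformly. An estimator $f$ maps $(A,B,x_A)$ to a real number. Writing $\bar x_B$ for the mean of $x$ on $B$, define
$$R(f,x)=\mathbb E_{(A,B)\sim P}\big(f(A,B,x_A)-\bar x_B\big)^2,\qquad R(f)=\sup_x R(f,x).$$
We call $f$ *linear* if it is linear in $x_A$ for each pair $(A,B)$. These are the semilinear estimators of [CVV20]. Let $\mathrm{LIN}(P)$ and $\mathrm{OPT}(P)$ be the infimum of $R(f)$ over linear estimators and over all estimators. Clearly $\mathrm{OPT}\le\mathrm{LIN}$.

Clipping an estimator to $[-1,1]$ never increases its error. Also, an estimator $f$ defined on $\pm1$ data extends to all data by $\tilde f(A,B,x_A)=\mathbb E f(A,B,X_A)$, where the $X_i$ are independent signs with means $x_i$. Jensen's inequality gives
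$$R(\tilde f,x)\le \mathbb E\,R(f,X).\tag{1}$$
Hence restricting the data to $\{\pm1\}^n$ does not change OPT.

**Definition 1 (Competitive Estimation Algorithm).** An estimation algorithm receives $P$, a pair $(A,B)$ in $P$, and rational values $x_A$, and outputs a rational number. It thereby defines an estimator $f_P$ for each design. It is *$\alpha$-competitive with* LIN if $R(f_P,x)\le\alpha\,\mathrm{LIN}(P)$ for all $P$ and all rational $x$. Competitiveness with OPT is defined in the same way.

For a randomized algorithm, the error is also averaged over its coins. Our lower bounds use the guarantee only on $\pm1$ data.

### 2.1 Hardness for Arbitrary Estimators

**Theorem 1.** *Let $\alpha<\pi/2$ be a constant. If a deterministic polynomial-time estimation algorithm is $\alpha$-competitive with* LIN, *then $\mathsf P=\mathsf{NP}$. If a randomized one is, then $\mathsf{NP}\subseteq\mathsf{BPP}$. This holds even when $|A|$ and $|B|$ are bounded by a constant depending only on $\alpha$.*

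The proof rests on the following construction, which we establish in Sections 2.2 and 2.3.

**Proposition 2.** *There is an absolute constant $C$ with the following property. Fix an integer $t\ge1$, and put $\theta=8^{-t}$, $s=\theta^{-4}$ and $N=s2^s$. From Boolean formulas $\Phi_1,\dots,\Phi_N$ one can compute in polynomial time a design $P$ with $|A|,|B|\le s$ such that:*

*(a) If at most one formula is satisfiable, then $\mathrm{LIN}(P)\le\theta^2(2/\pi+C/\sqrt t)$.*

*(b) Given the table of values of any estimator $f$ on $\pm1$ data, one can compute an index $h$ in polynomial time such that, if $\Phi_h$ is satisfiable, then $R(f,x)\ge\theta^2(1-2\theta)$ for some $x\in\{\pm1\}^n$.*

The table in (b) has at most $m2^s$ entries, which is polynomially many.

*Proof of Theorem 1.* Choose $t$ so that
$$\alpha\,(2/\pi+C/\sqrt t)+5\theta<1-2\theta.\tag{2}$$
Given $N$ formulas, build $P$, run the algorithm to fill in the table of $f_P$, and compute $h$ as in (b). Then $\Phi_h$ is *not the only satisfiable formula*. If it were, (a) and (b) together would contradict (2).

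To decide whether a formula $\Phi$ is satisfiable, we maintain a list of partial assignments. The invariant is that if $\Phi$ is satisfiable, then some member of the list extends to a satisfying assignment. Start with the empty assignment, and process the variables in order.

For each variable, replace every member by its two extensions. While the list has at least $N$ members, apply the procedure above to $N$ of the corresponding restrictions of $\Phi$, and delete the member it names. Each deletion preserves the invariant, and the list never has more than $2N$ members. After the last variable, check the remaining assignments directly.

Now suppose the algorithm is randomized. The mean of its clipped output is a deterministic estimator with no larger error. By repeated runs, we estimate every entry of its table within $\theta^3$, with exponentially small failure probability. This raises the error by at most $5\theta^3$, which (2) allows for. The same procedure then decides SAT with high probability. ∎

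**Corollary 3.** *It is NP-hard to approximate either* LIN *or* OPT *within any constant factor smaller than $\pi/2$.*

*Proof.* Take all $N$ formulas equal to $\Phi$. If $\Phi$ is unsatisfiable, (a) gives $\mathrm{OPT}\le\mathrm{LIN}\le\theta^2(2/\pi+C/\sqrt t)$. Otherwise (b) applies to every estimator, so $\mathrm{LIN}\ge\mathrm{OPT}\ge\theta^2(1-2\theta)$. Take $t$ large. ∎

### 2.2 An Operator That Detects Satisfiability

We use the PCP theorem [ALM+98, Din07] in the following form. There are a constant $\gamma\in(0,1)$ and a polynomial-time map from formulas to 3CNF formulas, with three distinct variables per clause, that preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a $\gamma$ fraction of the output clauses. Fix a formula produced by this map.

**Labels and slots.** Let $\Sigma=\mathbb F_2^3$. For each clause $q$, fix a surjection from $\Sigma$ onto the seven satisfying assignments of $q$. For $i=1,2,3$, let $v_{q,i}$ be the $i$-th variable of $q$, and let $\sigma_{q,i}(a)\in\{\pm1\}$ be the value that the label $a\in\Sigma$ gives it. Introduce one new variable $v_0$, and put $v_{q,0}=v_0$ and $\sigma_{q,0}\equiv1$ for every $q$.

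A *slot* is a pair $e=(i,\chi)$, where $i\in\{0,1,2,3\}$ and $\chi$ is one of the eight characters of $\Sigma$. To a clause and a slot we attach a sign vector and a *tag*:
$$\psi_{q,e}=\sigma_{q,i}\,\chi\in\{\pm1\}^\Sigma,\qquad v(q,e)=\begin{cases}v_{q,i}&\text{if }\chi\equiv1,\\ (q,e)&\text{otherwise.}\end{cases}$$
Clauses and slots are drawn uniformly unless we condition on a tag. Orthogonality of characters gives, for every $q$,
$$\mathbb E_e\,\psi_{q,e}(a)\,\psi_{q,e}(a')=\mathbf 1[a=a'].\tag{3}$$

**The operator.** Let $H$ be the space of families $g=(g_q)$ with $g_q\in\mathbb R^\Sigma$ and norm $\|g\|^2=\mathbb E_q\|g_q\|_2^2$. Define a map into the square-integrable functions of the random tag by
$$(Ug)(v)=\mathbb E\big[\langle\psi_{q,e},g_q\rangle\mid v(q,e)=v\big].$$
By (3), $\mathbb E\langle\psi_{q,e},g_q\rangle^2=\|g\|^2$. Hence $0\preceq U^*U\preceq I$, and
$$\mathcal E(g):=\langle g,(I-U^*U)g\rangle=\mathbb E\big(\langle\psi_{q,e},g_q\rangle-(Ug)(v(q,e))\big)^2.\tag{4}$$

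Now take $t$-fold products. For tuples $u=(q_1,\dots,q_t)$ and $e=(e_1,\dots,e_t)$, put
$$\psi_{u,e}=\bigotimes_j\psi_{q_j,e_j}\in\{\pm1\}^{\Sigma^t},\qquad v(u,e)=\big(v(q_j,e_j)\big)_{j}.$$
Identity (3) continues to hold. An element of $H^{\otimes t}$ is a family of vectors $g_u\in\mathbb R^{\Sigma^t}$, and $U^{\otimes t}$ is given by the same conditional expectation as $U$. Let $M=(U^*U)^{\otimes t}$.

If the formula is satisfiable, fix a satisfying assignment and a label $a(q)$ representing it on each clause. Then $\psi_{q,e}(a(q))$ depends only on the tag $v(q,e)$. Writing $a(u)=(a(q_j))_j$, we obtain a $\pm1$-valued function $\zeta$ with
$$\psi_{u,e}(a(u))=\zeta(v(u,e))\quad\text{for all }u,e.\tag{5}$$
If the formula is unsatisfiable, $M$ suppresses all large coordinates.

**Lemma 4.** *If the formula is unsatisfiable, then every $g\in H^{\otimes t}$ satisfies*
$$\mathbb E_u\|(Mg)_u\|_\infty^2\le\frac{1620}{\gamma t}\,\|g\|^2.$$

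*Proof.* We first treat a single factor. Let $k\in H$, $z=Uk$ and $z_0=z(v_0)$. For each clause $q$, let $\alpha_q=k_q(a_q)$ be an entry of largest absolute value, and let $b_q$ be the second largest absolute value. Put
$$\Delta_q=\max_{0\le i\le3}\big|\langle\sigma_{q,i},k_q\rangle-z(v_{q,i})\big|,\qquad r_q=\Delta_q+7b_q.$$
Each slot has probability $1/32$, so (4) gives $\mathbb E\Delta_q^2\le32\,\mathcal E(k)$. By the triangle inequality,
$$|\alpha_q\sigma_{q,i}(a_q)-z(v_{q,i})|\le r_q\qquad(i=0,1,2,3).\tag{6}$$

Suppose $r_q<|z_0|/2$. The case $i=0$ shows that $\alpha_q$ has the sign of $z_0$ and that $|\alpha_q|>r_q$. The other cases then give $\operatorname{sign}(z_0\,z(v_{q,i}))=\sigma_{q,i}(a_q)$. So the assignment $v\mapsto\operatorname{sign}(z_0\,z(v))$ satisfies $q$. Since this assignment violates at least a $\gamma$ fraction of the clauses,
$$z_0^2\le\frac4\gamma\,\mathbb E_q r_q^2,\qquad\text{and also}\qquad\|k_q\|_\infty\le|z_0|+r_q\ \text{ for all }q.\tag{7}$$
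The second inequality is again (6) with $i=0$.

Now let $k=Mg\in H^{\otimes t}$, and fix $j\in[t]$. Fixing the clauses and labels in all positions other than $j$ gives an element of $H$, which we call a *slice*. For $u=(q_1,\dots,q_t)$, let $\rho_j(u)$ be the maximum of $r_{q_j}$ over the slices whose fixed clauses agree with $u$.

By (7), each of these slices has $z_0^2\le(4/\gamma)\,\mathbb E_{q_j}\rho_j(u)^2$. Every entry of $k_u$ lies in one of them, so
$$\mathbb E_u\|k_u\|_\infty^2\le\Big(\frac8\gamma+2\Big)\mathbb E_u\rho_j(u)^2\le\frac{10}\gamma\,\mathbb E_u\rho_j(u)^2.\tag{8}$$

Let $\mathcal E_j(k)$ be the quadratic form of $I-U^*U$ acting on factor $j$. It is the sum of $\mathcal E$ over the slices, averaged over their fixed clauses. Let $\mu_j(u)$ be the maximum of $\min\{k_u(\ell)^2,k_u(\ell')^2\}$ over pairs $\ell,\ell'\in\Sigma^t$ that differ exactly in position $j$. Bounding the maximum of $\Delta^2$ over slices by its sum gives
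$$\mathbb E_u\rho_j(u)^2\le64\,\mathcal E_j(k)+98\,\mathbb E_u\mu_j(u).\tag{9}$$

We sum both terms over $j$. For the first, expand $g$ in a product eigenbasis. Eigenvalues $\lambda_1,\dots,\lambda_t\in[0,1]$ with $w=\sum_j(1-\lambda_j)$ satisfy $w\prod_j\lambda_j^2\le we^{-2w}\le1$. Hence $\sum_j\mathcal E_j(k)\le\|g\|^2$.

For the second, fix $u$ and choose one maximizing pair for each $j$. View these $t$ pairs as edges on $\Sigma^t$. They form a forest, because a cycle that changes position $j$ must change it at least twice. Root each tree and charge every edge to its child endpoint. These endpoints are distinct, so $\sum_j\mu_j(u)\le\|k_u\|_2^2$.

Averaging (8) and (9) over $j$ and using $\|k\|\le\|g\|$ gives the claim. ∎

### 2.3 From the Operator to a Sampling Design

We now prove Proposition 2. Apply the PCP map to each $\Phi_h$, and let $U_h$ and $M_h$ be the resulting operators.

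**The design.** An item is a pair $(u,\omega)$. Here $u=(u^1,\dots,u^N)$, where $u^h$ is a $t$-tuple of clauses of $\Phi_h$, and $\omega=(\omega^1,\dots,\omega^N)$, where $\omega^h\in\{\pm1\}^{\Sigma^t}$. Since $t$ and $N$ are constants, the population has polynomial size.

Draw $u$, $\omega$ and slot tuples $e=(e^1,\dots,e^N)$ uniformly and independently. The slots are not part of the item. Put
$$v=\big(v(u^h,e^h)\big)_{h\in[N]},\qquad\xi_h=\langle\psi_{u^h,e^h},\omega^h\rangle.$$
Given $(u,e)$, the $\xi_h$ are independent, have mean zero, and satisfy $|\theta\xi_h|\le1$. Let $\nu_v$ be the conditional law of $(u,e,\omega)$ given $v$. For $y\in\{\pm1\}^N$, let $\nu_{v,y}$ be the probability law with density $\prod_h(1+\theta y_h\xi_h)$ relative to $\nu_v$. Consider the following experiment.

1. Draw $v$ from its marginal law, and independently draw a uniform $y$.
2. Draw $s$ independent triples from $\nu_v$. Let $a_1,\dots,a_s$ be their items, and let $A$ be the set of these items.
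3. Draw $s$ independent triples from $\nu_{v,y}$. Let $b_1,\dots,b_s$ be their items, and let $B$ be the set of these items.

The experiment has polynomially many outcomes, with rational probabilities computable in polynomial time. Let $P_0$ be the law of $(A,B)$. By rounding its probabilities, we obtain a list $P$ of polynomial length within total variation distance $\theta^4/18$ of $P_0$.

Write $Y=\frac1s\sum_kx(b_k)$. Every item has probability at most $2^{-N}$ under $\nu_{v,y}$, so $Y=\bar x_B$ except with probability $s^22^{-N}\le\theta^4/18$. All estimates below lie in $[-2,2]$, so their squared errors are at most $9$. Replacing $Y$ by $\bar x_B$, or $P_0$ by $P$, therefore changes an expected squared error by at most $\theta^4/2$ each.

**The bias of the target.** Fix data $x$. Expanding the density gives
$$\mathbb E[Y\mid v,y]=\sum_{S\subseteq[N]}\theta^{|S|}F_S(v)\prod_{h\in S}y_h,\qquad F_S(v)=\mathbb E_{\nu_v}\Big[x(u,\omega)\prod_{h\in S}\xi_h\Big].\tag{10}$$
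By Jensen's inequality and (3),
$$\mathbb EF_S^2\le\mathbb E_{u,e}\Big(\mathbb E_\omega\, x\prod_{h\in S}\xi_h\Big)^2=\mathbb E_u\sum_{(\ell_h)_{h\in S}}\Big(\mathbb E_\omega\, x\prod_{h\in S}\omega^h(\ell_h)\Big)^2.$$
As $S$ and the labels vary, the terms on the right are squares of distinct Fourier coefficients of $x(u,\cdot)$. Parseval's identity gives
$$\sum_S\mathbb EF_S^2\le1.\tag{11}$$

*Proof of Proposition 2(a).* Let $J$ be the set of indices of satisfiable formulas, so $|J|\le1$. Define
$$\hat Y=\frac1s\sum_{k=1}^sx(a_k)\prod_{h\in J}\big(1+\theta y_h\xi_h^{(k)}\big),$$
where $\xi_h^{(k)}$ is computed from the $k$-th triple of step 2. Given $(v,y)$, the variables $\hat Y$ and $Y$ are independent, with variances at most $4/s$ and $1/s$. The conditional mean of $\hat Y$ is the part of (10) with $S\subseteq J$. By (11) and $s=\theta^{-4}$,
$$\mathbb E(\hat Y-Y)^2\le\frac5s+\sum_{S\not\subseteq J}\theta^{2|S|}\,\mathbb EF_S^2\le6\theta^4+\theta^2\sum_{h\notin J}\mathbb EF_{\{h\}}^2.\tag{12}$$

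To bound the last sum, let $g^h_u(\ell)=\mathbb E_\omega\,x(u,\omega)\,\omega^h(\ell)$. Parseval's identity gives $\sum_h\mathbb E_u\|g_u^h\|_2^2\le1$. Let $k^h=M_hg^h$, where $M_h$ acts on $(u^h,\ell)$ with the other components of $u$ held fixed.

The function $F_{\{h\}}$ is obtained from $U_h^{\otimes t}g^h$ by averaging over those other components, conditionally on their tags. Hence
$$\sum_{h\notin J}\mathbb EF_{\{h\}}^2\le D:=\sum_{h\notin J}\mathbb E_u\langle g_u^h,k_u^h\rangle.$$
Let $K_u$ be the concatenation of the vectors $k^h_u$, with zeros in the block of any $h\in J$. Since $M_h^2\preceq M_h$, we have $\mathbb E\|K_u\|_2^2\le D$. Lemma 4 gives
$$\mathbb E\|K_u\|_\infty^2\le\sum_{h\notin J}\mathbb E\|k_u^h\|_\infty^2\le\delta^2,\qquad\text{where }\delta=\sqrt{1620/(\gamma t)}.$$
This bound does not depend on $N$.

The mean central limit theorem [Gol10] states that a sum of independent centered variables $X_i$ of total variance one is within Wasserstein-1 distance $\sum_i\mathbb E|X_i|^3$ of a standard Gaussian. In particular, every vector $K$ satisfies
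$$\mathbb E_\omega|\langle K,\omega\rangle|\le\sqrt{2/\pi}\,\|K\|_2+\|K\|_\infty.$$
Since $|x|\le1$, we obtain
$$D=\mathbb E\big[x(u,\omega)\langle K_u,\omega\rangle\big]\le\sqrt{2/\pi}\,\sqrt D+\delta\le\frac1\pi+\frac D2+\delta.$$
Thus $D\le2/\pi+2\delta$.

Finally, put $f(A,B,x_A)=\mathbb E[\hat Y\mid A,B]$. The experiment does not depend on $x$, so $f$ is a linear estimator. We replace $Y$ by $\bar x_B$ in (12), apply Jensen's inequality given $(A,B)$, and pass from $P_0$ to $P$. This gives
$$R(f,x)\le\theta^2\big(2/\pi+2\delta+7\theta^2\big)\quad\text{for every }x,$$
as required. ∎

*Proof of Proposition 2(b).* Clip $f$ to $[-1,1]$, and set it to zero on pairs that do not occur in $P$. For each $v$, each possible sample $A$, and each pattern $w\in\{\pm1\}^A$, define
$$G_{v,A,w}(y)=\mathbb E_B\big[f(A,B,w)\mid v,y\big],\qquad\hat G_{v,A,w}(h)=\mathbb E_y\big[y_hG_{v,A,w}(y)\big].$$
Give each index the score
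$$\operatorname{score}(h)=\mathbb E_{v,A}\sum_{w\in\{\pm1\}^A}\hat G_{v,A,w}(h)^2.$$
The scores are computable in polynomial time. By Bessel's inequality they sum to at most $2^s$. We output an index $h$ of minimum score, so $\operatorname{score}(h)\le2^s/N=\theta^4$.

Suppose $\Phi_h$ is satisfiable, and take $x(u,\omega)=\omega^h(a(u^h))$, with $a(\cdot)$ as in (5). Then $F_{\{h\}}(v)=\zeta(v^h)$, and every other $F_S$ vanishes. So $\mathbb E[Y\mid v,y]=\theta y_h\zeta(v^h)$.

The pair $(v,A)$ is independent of $y$, and steps 2 and 3 are independent given $(v,y)$. By Jensen's inequality, Bessel's inequality and the triangle inequality in $L^2$,
$$\begin{aligned}\mathbb E\big(f(A,B,x_A)-Y\big)^2&\ge\mathbb E\big(G_{v,A,x_A}(y)-\theta y_h\zeta(v^h)\big)^2\\&\ge\mathbb E\big(\hat G_{v,A,x_A}(h)-\theta\zeta(v^h)\big)^2\\&\ge\Big(\theta-\sqrt{\operatorname{score}(h)}\Big)^2\ \ge\ (\theta-\theta^2)^2.\end{aligned}$$
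Passing to $\bar x_B$ and $P$ costs at most $\theta^4$, so $R(f,x)\ge\theta^2-2\theta^3$. ∎

## 3 PSPACE-Completeness of Unrestricted Estimation

A linear estimator has a short description, whereas a general estimator is an exponentially large table. We first show that any one entry of a near-minimax table can be computed in polynomial space.

**Algorithm 1: Minimax Estimation in Polynomial Space**

> **Input:** a design $P$ and parameters $T,\delta$. Put $\lambda=\sqrt{n\ln2/(2T)}$.
>
> **For** $j=1,\dots,T$:
>
> - Let $w_j$ be the prior on $\{\pm1\}^n$ with $w_j(x)\propto\exp\big(\tfrac\lambda4\sum_{i<j}R(f_i,x)\big)$.
> - Let $f_j(A,B,x_A)\in[-1,1]$ be the posterior mean of $\bar x_B$ given $x_A$ under $w_j$, computed deterministically to accuracy $\delta$ with $O(\log(1/\delta))$ bits.
>
> **Output:** the extension, as in (1), of $\frac1T\sum_jf_j$.

**Theorem 5.** *For every $\varepsilon>0$, some estimation algorithm is $(1+\varepsilon)$-competitive with* OPT *and uses space polynomial in its input length and $1/\varepsilon$. The value of* OPT *can be approximated within a factor $1+\varepsilon$ in the same space.*

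*Proof.* We use the following guarantee for multiplicative weights [FS99; CLSS17, Theorems 1 and 3]. Given $K$ convex losses with values in $[0,1]$, run exponential weights on them for $T$ rounds at rate $\sqrt{\ln K/(2T)}$. Suppose each round's solution minimizes the weighted loss up to an additive $\delta$. Then the average solution has worst-case loss within $\delta+2\sqrt{\ln K/T}$ of the minimax value.

Apply this to the $2^n$ losses $f\mapsto R(f,x)/4$ on estimators with values in $[-1,1]$. The posterior mean minimizes the weighted loss, so the output has risk at most $\mathrm{OPT}+4\delta+8\sqrt{n/T}$.

If $B\subseteq A$ for every pair, the target is observed and we output it. Otherwise the uniform prior shows that $\mathrm{OPT}\ge1/(mn^2)$. So $T$ and $1/\delta$ can be taken polynomial in $m$, $n$ and $1/\varepsilon$.

We never store $w_j$ or $f_j$. To compute one value of $f_j$, we loop over $x$ and accumulate the numerator and denominator of the posterior mean. Values of earlier estimators are recomputed recursively when needed. The unnormalized weights lie in $[1,e^{\lambda T}]$, so polynomially many bits of precision suffice. The recursion has depth $T$, and each level uses polynomial space. One more loop over $x$ evaluates the extension (1), or the risk of the output. ∎

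The next theorem, proved in Appendices A and B, gives the matching lower bound even at constant accuracy.

**Theorem 6.** *There is an absolute constant $\Gamma\in(0,1)$ for which the following problem is $\mathsf{PSPACE}$-hard. Given a design $P$ and a rational $\tau\in[0,1]$, distinguish $\mathrm{OPT}(P)\le\tau$ from $\mathrm{OPT}(P)\ge\tau+\Gamma$.*

**Corollary 7.** *Let $c=1+\Gamma/2$.*

*(i) A deterministic polynomial-time algorithm that is $c$-competitive with* OPT *exists if and only if $\mathsf P=\mathsf{PSPACE}$.*

*(ii) Suppose every design has an estimator of risk at most $c\cdot\mathrm{OPT}$ that is computed on $\pm1$ data by a circuit of polynomial size. Then $\mathsf{PSPACE}=\Sigma_2^p$.*

*Proof.* On the instances of Theorem 6, an estimator $f$ of risk at most $c\cdot\mathrm{OPT}$ satisfies
$$R(f,x)\le\tau+\Gamma/2\quad\text{for all }x\in\{\pm1\}^n\tag{13}$$
whenever $\mathrm{OPT}\le\tau$. By (1), no estimator satisfies (13) when $\mathrm{OPT}\ge\tau+\Gamma$.

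For (ii), guess the circuit and check (13) with a universal quantifier.

For (i), note that $c<\pi/2$ and $\mathrm{OPT}\le\mathrm{LIN}$. Such an algorithm therefore gives $\mathsf P=\mathsf{NP}$ by Theorem 1. Condition (13) for $f_P$ is then decidable in polynomial time, so $\mathsf P=\mathsf{PSPACE}$. The converse follows from Theorem 5. ∎

## A PSPACE-Hardness of Hiding Bits

We begin with a problem about keeping a constant number of bits unpredictable. Notation in the appendices is independent of Section 2.

**Lemma 8.** *Let $k=18$. There is a rational constant $\eta\in(0,1)$ such that, for every $L\in\mathsf{PSPACE}$, an input can be mapped in polynomial time to circuits describing a set $S\subseteq\{0,1\}^r$, views $V_1,\dots,V_k:S\to\{0,1\}^r$, and bits $\beta_1,\dots,\beta_k:S\to\{\pm1\}$, with the following properties.*

*(a) If the input is in $L$, there is a distribution on $S$ under which each $\beta_i$ is uniform and independent of $V_i$.*

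*(b) Otherwise, there are functions $p_i:\{0,1\}^r\to[-1,1]$ such that every $w\in S$ satisfies $\frac1k\sum_ip_i(V_i(w))\beta_i(w)\ge\eta$.*

*Proof.* By [Sha92], $L$ has a public-coin interactive proof with perfect completeness. We may assume it has $d\ge2$ rounds, with $d$ a power of two. In each round the verifier sends a uniform string of a fixed length, and the prover replies. Parallel repetition reduces the soundness error below $(8d)^{-d}$ without changing $d$.

An element of $S$ consists of $2d$ accepting transcripts, a *cut* $c_j\in[d]$ for each transcript $j$, and two bits $b_1,b_2\in\{0,1\}$. Define two pairs of strings:

- $Z_1$ is the list of transcripts, and $X_1$ is the list of cuts.
- $Z_2$ consists of the cuts and the first $c_j-1$ rounds of each transcript $j$. The string $X_2$ lists the verifier's message in round $c_j$ of each transcript $j$.

Each $X_i$ has an even number of bits, so we regard it as a point of $\mathbb Z_q^2$ for a suitable power of two $q$. The Margulis–Gabber–Galil expander [HLW06, Section 8] is given by eight explicit affine permutations $g_1,\dots,g_8$ of $\mathbb Z_q^2$. For an absolute constant $\kappa>0$, every set $T$ is joined to its complement by at least $\kappa\min\{|T|,|T^c|\}$ of the edges $\{X,g_jX\}$.

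Let $g_0$ be the identity. For $i\in\{1,2\}$ and $j\in\{0,\dots,8\}$, we use the view $(Z_i,g_j^{\,b_i}X_i)$ with the bit $(-1)^{b_i}$. We pad all strings to a common length $r$.

For (a), run the honest prover on independent coins, and choose the cuts and the two bits uniformly. Then $X_i$ is uniform given $(Z_i,b_i)$, and so is $g_j^{\,b_i}X_i$. Since $b_i$ is also independent of $Z_i$, it is independent of the view.

For (b), let the *value* of a partial transcript be the largest probability of acceptance from that point. Call a verifier message *lucky* if the value after it exceeds $8d$ times the value before it. By Markov's inequality, at most a $1/(8d)$ fraction of messages are lucky after any prefix. Prover messages do not increase the value. The initial value is below $(8d)^{-d}$, so every accepting transcript contains a lucky message.

Given $Z_1$, call $X_1$ *bad* if no cut falls on a lucky message. The fraction of bad $X_1$ is at most $(1-1/d)^{2d}<1/4$. Given $Z_2$, call $X_2$ *bad* if one of its messages is lucky. The fraction of bad $X_2$ is at most $2d/(8d)=1/4$. For every element of $S$, at least one of $X_1$ and $X_2$ is bad.

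Fix $i$ and $Z_i$. Let $\varphi_i$ be the indicator of the bad set minus its density. Then $\varphi_i$ sums to zero and $|\varphi_i|\le1$, so $|\sum_{X\in T}\varphi_i(X)|\le\min\{|T|,|T^c|\}$ for all $T$. By expansion and the max-flow min-cut theorem, there are edge flows $F_1,\dots,F_8:\mathbb Z_q^2\to[-1/\kappa,1/\kappa]$ with
$$\sum_{j=1}^8\big(F_j(X)-F_j(g_jX)\big)=\varphi_i(X)\quad\text{for all }X.$$

Put $p_{i,j}=2F_j$ for $j\ge1$, and $p_{i,0}=\varphi_i-2\sum_{j\ge1}F_j$. These functions depend on $Z_i$, which is part of the view. Substituting $b=0$ and $b=1$ shows that in both cases
$$\sum_{j=0}^8(-1)^b\,p_{i,j}(g_j^{\,b}X)=\varphi_i(X).$$
The sum over all $18$ views is therefore $\varphi_1(X_1)+\varphi_2(X_2)\ge1/2$. Dividing the predictors by $1+16/\kappa$ proves (b) for any $\eta\le1/(36(1+16/\kappa))$. ∎

## B From Hiding Bits to Estimating Means

We prove Theorem 6 by reduction from Lemma 8. We use two standard tools.

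- There are efficiently encodable binary linear codes $\mathrm{Enc}:\{0,1\}^{r+1}\to\{0,1\}^{n_0}$ with $n_0=O(r)$ and relative distance at least a constant $\delta_0>0$ [Jus72].
- For every $\delta>0$, there are a constant $\rho>0$ and a polynomial-time map from circuits to 3CNF formulas, on the circuit's inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. Every extension of an input at relative distance at least $\delta$ from all accepted inputs violates at least a $\rho$ fraction of the clauses. This is the theorem on PCPs of proximity [BGH+06, Din07].

*Proof of Theorem 6.* **A quadratic penalty.** Introduce $0/1$ variables $y$. They comprise a switch $y_*$, target variables $y_{t_1},\dots,y_{t_k}$, disjoint blocks $y_{I_1},\dots,y_{I_k}$ of length $n_0$, and auxiliary variables specified below. Call two blocks *close* if they differ in fewer than $\delta_0n_0/2$ positions.

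- We call $y$ *off* if $y_*=0$, all targets are zero, and every block is close to zero.
- We call $y$ *on* if $y_*=1$ and there is a $w\in S$ such that, for all $i$, the block $y_{I_i}$ is close to $\mathrm{Enc}(1,V_i(w))$ and $(-1)^{y_{t_i}}=\beta_i(w)$.

Consider the circuit whose input consists of the $k$ blocks, $n_0$ copies of each target variable, and a string $w$. It accepts when $w\in S$ and all blocks and copies have exactly the values prescribed by $w$. Its input has length at most $(2k+1)n_0$.

Apply the PCP of proximity with $\delta=\delta_0/(4k+2)$, identify the copies of each target variable, and treat $w$ as auxiliary. If $y_*=1$ and $y$ is not on, then at least a $\rho$ fraction of the clauses are violated.

For a clause $C$ with variables $y_{j_1},y_{j_2},y_{j_3}$, add a variable $y_{C,a}$ for each of its seven satisfying patterns $a\in\{0,1\}^3$. Put
$$E_C(y)=\Big(y_*-\sum_ay_{C,a}\Big)^2+\sum_{l=1}^3\Big(y_{j_l}-\sum_{a:\,a_l=1}y_{C,a}\Big)^2,$$
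$$E(y)=\mathbb E_C\,E_C(y)+(1-y_*)\sum_{i=1}^k\Big(y_{t_i}+\frac1{n_0}\sum_{j\in I_i}y_j\Big).$$
On $0/1$ inputs, the quadratic polynomial $E$ is nonnegative and has the following properties:

1. $E(0)=0$.
2. Each $w\in S$ has an encoding $y(w)$ with $y_*=1$, exactly the prescribed blocks and targets, and $E(y(w))=0$.
3. If $y$ is neither on nor off, then $E(y)\ge\rho'$, where $\rho'$ is a positive rational constant at most $\min\{\rho,\delta_0/2\}$.

For the third property, note that when $y_*=1$, every violated clause has $E_C\ge1$. When $y_*=0$, use the second term of $E$.

**The design.** The population has one item for each variable, and a reference item $0$. For $\pm1$ data $x$, put $d_{ij}=\mathbf 1[x_i\ne x_j]$ and $y_i=d_{0i}$. Since $y_i^2=y_i$ and $y_iy_j=(d_{0i}+d_{0j}-d_{ij})/2$, we can write
$$Q(y):=-(1-\eta^2)\,y_*-\frac4{\rho'}E(y)=\sum_{i<j}c_{ij}d_{ij}.$$
The sum $\sum|c_{ij}|$ is bounded by an absolute constant. We use three kinds of weighted pairs.

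| Sample $A$ | Target $B$ | Weight |
|---|---|---|
| $I_i\cup\{0\}$ | $\{t_i\}$ | $1/k$, for $i\in[k]$ |
| $\{i\}$ | $\{j\}$ | $c_{ij}/4$, when $c_{ij}>0$ |
| $\emptyset$ | $\{i,j\}$ | $-c_{ij}$, when $c_{ij}<0$ |

Let $W$ be the total weight, and let $b$ be the total weight of the third kind. Then $b\le W$ and $1\le W\le W_0$ for an absolute constant $W_0$. For now, draw pairs with probability proportional to their weights.

**Inputs outside $L$.** By (1), it suffices to give an estimator for $\pm1$ data. On pairs of the second kind, predict $x_i$, with squared error $4d_{ij}$. On pairs of the third kind, predict zero, with squared error $1-d_{ij}$. The total weighted error of these pairs is $b+Q(y)$.

A pair of the first kind reveals $x_0$ and $y_{I_i}$. If this block is close to a codeword $\mathrm{Enc}(1,V)$, that codeword is unique, and we predict $x_0\,\eta\,p_i(V)$. Otherwise we predict $x_0$. Let $\Lambda(y)$ be the average squared error over these $k$ pairs. There are three cases.

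- If $y$ is off, then $\Lambda=0$ and $Q\le0$.
- If $y$ is on, Lemma 8(b) gives $\Lambda\le1-2\eta^2+\eta^2=1-\eta^2$, while $Q\le-(1-\eta^2)$.
- Otherwise, $\Lambda\le4$ and $Q\le-4$.

In every case $\Lambda+Q\le0$. Hence $\mathrm{OPT}\le b/W$.

**Inputs in $L$.** Consider the following prior, with $p=\eta^2/(8W)$. Draw $x_0$ uniformly. Independently, with probability $p$, draw $w$ as in Lemma 8(a) and set $y=y(w)$. Otherwise set $y=0$.

On a pair of the first kind, conditionally on $y_*=1$, the target is a uniform sign independent of the sample. Every estimator therefore has expected error at least $p$ on this pair.

Let $\pi_{ij}=\mathbb E\,d_{ij}\le p$. The prior is invariant under $x\mapsto-x$. So the Bayes risk of a pair of the second kind is $4\pi_{ij}(1-\pi_{ij})\ge4\pi_{ij}-4p^2$, and that of a pair of the third kind is $1-\pi_{ij}$. Since $\mathbb E\,Q(y)=-p(1-\eta^2)$, summing over all pairs gives
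$$W\cdot\mathrm{OPT}\ \ge\ p+b+\mathbb E\,Q(y)-4Wp^2\ =\ b+p\eta^2-4Wp^2\ =\ b+\frac{\eta^4}{16W}.$$

The two cases are separated by at least $\Gamma_0=\eta^4/(16W_0^2)$. Finally, round the distribution of pairs to a list of polynomial length, within total variation distance $\Gamma_0/16$. This changes OPT by at most $\Gamma_0/4$. The theorem follows with $\Gamma=\Gamma_0/2$ and $\tau=\min\{1,\ b/W+\Gamma_0/4\}$, since OPT is always at most $1$. ∎
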